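\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{alg}[definition]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\relint}{\operatorname{relint}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
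\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Finite termination and complexity of algorithms for unbounded convex projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the polyhedral approximation of a possibly unbounded linear image of a convex set. An algorithm of Kováčová and Rudloff returns a finite $(\epsilon,\delta)$-solution of this problem provided that it stops. Whether this algorithm, or a modified one, always stops was left open. We show that it can run forever, and we give an algorithm that stops for every convex set. The number of its scalarizations is bounded in terms of the size of a smallest solution at a finer tolerance $\delta$. If the recession cone has dimension $k\geq3$ modulo its lines, then approximating it takes $O(\delta^{-(k-2)/2})$ scalarizations, which is optimal, plus a start-up cost that depends on the set. The dependence on the set can be removed in $\R^3$. From dimension four on, no deterministic method can remove it, even for polyhedra and $\delta=1/2$.
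\end{abstract}

\section{Introduction}

This paper deals with the convex projection problem, in which the image $A[\X]\subseteq\R^a$ of a convex set $\X$ under a matrix $A$ is to be approximated by polyhedra. The set is explored by solving scalar convex programs, called scalarizations. If the image is unbounded, its recession cone has to be approximated as well. Kováčová and Rudloff~\cite{KR23} formalized this task through finite $(\epsilon,\delta)$-solutions. Their main result~\cite[Theorem 6.7]{KR23} says that their algorithm delivers such a solution \emph{if it terminates}. They pose the termination of this or a modified algorithm as an open question.

Polyhedral and bounded projections can be reduced to multi-objective optimization~\cite{LW16,SZC18,KR22}, and convergence rates for bounded convex vector optimization are proved in~\cite{AUU24,A26}. Unbounded vector optimization problems are treated in~\cite{WURKH23}. There the ordering cone supplies an interior direction of the recession cone in advance. The finite algorithms of~\cite{D22,DL22} concern spectrahedra and their shadows, and they use either an explicit description of the recession cone or a known interior direction. Homogenization~\cite{DL23} avoids this requirement, but it leads to a notion of approximation that does not control the distance between recession cones. The recession cone of a general projection may contain lines, may have empty interior, and is entirely unknown at the start.

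Our aim is to settle the question of~\cite{KR23} and to determine the cost of this lack of information. We obtain the following.
\begin{enumerate}
\item The algorithm of~\cite{KR23} does not terminate for a certain closed convex set in $\R^3$ (Example~\ref{ex_loop}).
\item Algorithm~\ref{alg_main} terminates with a finite $(\epsilon,\delta)$-solution for every convex projection (Theorem~\ref{thm_main}). For $a\leq3$ the number of its scalarizations is, up to logarithmic factors and a start-up term, at most the size of a smallest solution at a proportionally finer $\delta$.
\item The recession cone is approximated at the optimal rate in $\delta$. The exponent is determined by the dimension of the cone, which need not be known, and the constant in front depends only on $a$ (Theorem~\ref{thm_cone} and Lemma~\ref{lemma_lower}).
\item Taken over all convex sets, the number of scalarizations needed for the recession cone is of order $\delta^{-1/2}$ for $a=3$, and it is unbounded for $a\geq4$ (Theorems~\ref{thm_three} and~\ref{thm_four}).
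\end{enumerate}

The algorithm of~\cite{KR23} searches for recession directions, and it may miss all of them. We work instead in the cone of weights with a bounded weighted sum. The span of this cone can be found exactly with $2a$ scalarizations, and within its span the cone has interior points. Describing the recession cone through these weights is an idea of~\cite{U18,KU23}. We cover the weights by ellipsoids modelled on Macbeath regions, a technique developed for convex bodies in~\cite{AM18,AFM24}. The count in Theorem~\ref{thm_main} is a discrete counterpart of a volume estimate of Vernicos and Walsh~\cite[Theorem 17]{VW18}. Comparing the number of scalarizations with the smallest approximation of the given instance follows~\cite{DDY16}, where bounded planar curves are considered.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $x\cdot y$ for the inner product and $B_r$ for the closed ball of radius $r$ around the origin. For a subspace $W$ let $B_r^W=B_r\cap W$. All cones contain the origin, and $\cone\emptyset=\{0\}$. The polar cone of a set $C$ is $C^\circ=\{w: w\cdot c\leq0\ \forall c\in C\}$. Logarithms are to base $2$, and constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the dimension $a$.

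For closed convex cones we put $\gap(C_1,C_2)=d_H(C_1\cap B_1,C_2\cap B_1)$, where $d_H$ is the Hausdorff distance. If $C_1\subseteq C_2$, this equals $\sup\{\dist(c,C_1):c\in C_2\cap B_1\}$. Besides standard convex analysis~\cite{R70} we use three known facts.

\begin{enumerate}
\item[(F1)] Closed convex cones satisfy $\gap(C_1^\circ,C_2^\circ)=\gap(C_1,C_2)$, see~\cite[Theorem 1]{WW67}.
\item[(F2)] Let $\Lambda$ be a convex body of dimension $j$, $2\leq j\leq a$, with centroid $g$, and let $0<u\leq\frac12$. Then $g+(1-u)(\Lambda-g)$ is covered by $O(u^{-(j-1)/2})$ convex bodies $c+H$ of dimension $j$ with $H=-H$ and $c+2H\subseteq\Lambda$. This is the covering theorem of~\cite{AFM24}, rescaled. For $j=1$, $O(\log(1/u))$ dyadic intervals have this property, and for $j=0$ one point does.
\item[(F3)] A polytope of dimension at most $a$ with at most $p$ facets is a union of $O(p^{\lfloor a/2\rfloor})$ convex hulls of $a+1$ points. For simple polytopes this follows from the upper bound theorem~\cite{M70} by barycentric subdivision. The general case follows by perturbing the facets and passing to a limit.
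\end{enumerate}

\section{Problem formulation and solution concepts}

Given a convex set $\X\subseteq\R^n$ and a matrix $A\in\R^{a\times n}$, the task is to
\begin{align}
\label{CP}\tag{P}
\text{approximate }\ \cA=\cl A[\X].
\end{align}
We denote the recession cone $\cA_\infty$ by $K$ and the lineality space $K\cap(-K)$ by $L$.

\begin{assumption}\label{Ass}
The set $\X$ is convex and non-empty, and a point $v\in\relint A[\X]$ is given.
\end{assumption}

Such a point is also an input in~\cite{KR23}. We make no further assumption on $\X$ or $K$.

\begin{definition}[{\cite[Definition 3.6]{KR23}}]\label{def_sol}
A polyhedral cone $C$ is a \textbf{$\delta$-outer approximation} of $K$ if $K\subseteq C$ and $\gap(K,C)\leq\delta$. Finite sets $\emptyset\neq\bar X\subseteq\X$ and $\cY\subseteq\R^a$ form a \textbf{finite $(\epsilon,\delta)$-solution} of~\eqref{CP} if $\cone\cY$ is a $\delta$-outer approximation of $K$ and
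$$\cA\subseteq\conv A[\bar X]+\cone\cY+B_\epsilon .$$
\end{definition}

The \emph{size} of a solution is the total number of its points and directions. Throughout, $0<\delta\leq1$.

\begin{remark}
The definition in~\cite{KR23} uses the $\ell_1$-norm. This affects constants only: a Euclidean $(\epsilon/\sqrt a,\delta/(2\sqrt a))$-solution is an $(\epsilon,\delta)$-solution for the $\ell_1$-norm, and an $(\epsilon,\delta)$-solution for the $\ell_1$-norm is a Euclidean $(\epsilon,\sqrt a\,\delta)$-solution.
\end{remark}

\section{Scalarizations of~(\ref{CP})}

We use the scalarizations of~\cite{KR23}, with the weighted sum written as a maximization. For $w,u\in\R^a$ and $d\neq0$, the weighted sum, Pascoletti--Serafini and norm minimization problems are
\begin{align}
&\sup\{w\cdot Ax: x\in\X\},\tag{$P_1(w)$}\\
&\sup\{\alpha: x\in\X,\ Ax=u+\alpha d\},\tag{$P_2(u,d)$}\\
&\inf\{|Ax-u|: x\in\X\}.\tag{$P_3(u)$}
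\end{align}
The dual of $P_2(u,d)$ minimizes $\sup_{x\in\X}\lambda\cdot(Ax-u)$ subject to $\lambda\cdot d=1$. The dual of $P_3(u)$ maximizes $\inf_{x\in\X}\lambda\cdot(Ax-u)$ subject to $|\lambda|\leq1$. The \emph{answer} to a scalarization is ``infeasible'', ``unbounded'', or the optimal value together with primal and dual solutions. These are optimal if the optima are attained, and near-optimal otherwise. Our algorithms do not use $P_3$, but our lower bounds allow it.

Problem $P_1(w)$ evaluates the sublinear function
$$\sigma(w)=\sup_{x\in\X}w\cdot(Ax-v)\in[0,\infty].$$
Its domain $D=\{w:\sigma(w)<\infty\}$ is a convex cone, not necessarily closed, with $D^\circ=K$, see~\cite[Corollary 14.2.1]{R70}. Hence $W:=\spn D=L^\perp$. Let $m=\dim W$.

\begin{lemma}\label{lemma_P2}
Problem $P_2(v,d)$ is unbounded if and only if $d\in K$. Otherwise its dual solution $\lambda$ satisfies $\lambda\in D$ and $\lambda\cdot d=1$.
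\end{lemma}
\begin{proof}
If $d\in K$, then the ray from $v$ in direction $d$ lies in $\relint\cA\subseteq A[\X]$. Conversely, the direction of any ray in $\cA$ belongs to $K$. If $d\notin K=D^\circ$, then some $\lambda\in D$ has $\lambda\cdot d=1$. Such vectors are exactly the dual feasible points with a finite objective value.
\end{proof}

Weighted sums alone may never hit $D\setminus\{0\}$, since $W$ can be a proper subspace. The first algorithm removes this obstacle.

\begin{alg}\label{alg_basis}
Algorithm for finding a basis of $W$ inside $D$.
\begin{description}
\item[Input] Problem~\eqref{CP} and the point $v$.
\item[Initialization] Set $F:=\emptyset$ and $F':=\emptyset$.
\item[Iteration] Repeat $a$ times: choose $d\neq0$ orthogonal to $F\cup F'$ and solve $P_2(v,d)$ and $P_2(v,-d)$. If both are unbounded, add $d$ to $F'$. Otherwise add $\lambda/|\lambda|$ to $F$, where $\lambda$ is the dual solution of one of the bounded problems.
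\item[Output] The set $F$.
\end{description}
\end{alg}

\begin{lemma}\label{lemma_basis}
The output of Algorithm~\ref{alg_basis} is a basis $w^1,\dots,w^m$ of $W$ that consists of unit vectors in $D$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemma_P2} we have $F\subseteq D\subseteq L^\perp$ and $F'\subseteq L$. The set $F'$ is orthogonal. The set $F$ is linearly independent, because each new element is not orthogonal to the current $d$, whereas the earlier ones are. Together the two sets have $a$ elements, so they are bases of $L^\perp$ and $L$.
\end{proof}

If $m=0$, then $\cA=\R^a$, and any feasible point with the directions $\pm e^1,\dots,\pm e^a$ solves~\eqref{CP}. From now on let $m\geq1$. We set
$$\kappa=|\det(w^1,\dots,w^m)|\in(0,1],$$
where the determinant is taken in $W$, and we let $\rho\in(0,1]$ be the inradius of $D\cap B_1$ in $W$. Neither number depends on the tolerances.

\section{Algorithm for a general problem~(\ref{CP})}\label{sec_alg}

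We first describe a subroutine that fits an ellipsoid to a convex set known only through membership tests. Enlarging a simplex by exchanging vertices is a classical device, see~\cite{L83}. Put $\gamma=10a^2$. Let $\Delta\subseteq W$ be a regular $m$-simplex with centre $0$ and inradius $1$, so that its vertices have norm $m$. Fix a finite subset $U_0$ of the sphere of radius $\gamma/2$ in $W$ such that every point of this sphere is within distance $\frac12$ of $U_0$.

\begin{alg}\label{alg_round}
Algorithm for rounding a convex set.
\begin{description}
\item[Input] A membership test for a bounded convex set $G\subseteq W$ and an $m$-simplex $\Sigma\subseteq G$.
\item[Iteration] Write $\Sigma=c+T\Delta$ with a linear map $T$. If $c+Tu\notin G$ for all $u\in U_0$, stop. Otherwise take a point $c+Tu\in G$ with $u\in U_0$, substitute it for the vertex of $\Sigma$ at which its barycentric coordinate has the largest absolute value, and repeat.
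\item[Output] The point $c$, the map $T$ and the ellipsoid $E=TB_1^W$.
\end{description}
\end{alg}

\begin{lemma}\label{lemma_round}
Algorithm~\ref{alg_round} stops after $O(1+\log(\vol G/\vol\Sigma))$ tests, where $\Sigma$ is the input simplex, and then $c+E\subseteq G\subseteq c+\gamma E$. If $G=-G$, then also $E\subseteq G\subseteq\gamma E$.
\end{lemma}
\begin{proof}
The barycentric coordinates $\beta_i$ of $u\in U_0$ with respect to $\Delta$ satisfy $5a^2=|u|\leq m(m+1)\max_i|\beta_i|$, so $\max_i|\beta_i|>2$. Each exchange therefore at least doubles the volume, which gives the number of tests.

At termination, $G'=T^{-1}(G-c)$ contains $B_1^W$ and misses $U_0$. If $G'$ contained a point $q$ of norm $\gamma$, it would contain $q/2+B^W_{1/2}$, and this ball meets $U_0$. Hence $G'\subseteq B_\gamma$. The last claim follows from $G=\frac12(G-G)$.
\end{proof}

The sets to be rounded are neighbourhoods on which $\sigma$ is finite and almost affine. For $\epsilon\in(0,\infty]$ and $w\in D$ define
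\begin{align*}
f_w(z)&=\sigma(w+z)+\sigma(w-z)-2\sigma(w),\\
M(w)&=\{z\in B_1^W: w\pm z\in D,\ f_w(z)\leq\epsilon\}.
\end{align*}
The function $f_w$ is convex, even and non-negative, with $f_w(0)=0$. Thus $M(w)$ is convex and symmetric. Once $\sigma(w)$ is known, two weighted sums decide membership in $M(w)$.

\begin{lemma}\label{lemma_M}
Let $w\in D$ and $z\in\frac1{16}M(w)$.
\begin{enumerate}
\item We have $M(w)\subseteq4M(w+z)$ and $M(w+z)\subseteq4M(w)$.
\item If $\epsilon<\infty$ and $x\in\X$ satisfies $w\cdot(Ax-v)\geq\sigma(w)-\epsilon/4$, then $(w+z)\cdot(Ax-v)\geq\sigma(w+z)-\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. We prove the first inclusion for all $z\in\frac14M(w)$. Let $u\in\frac14M(w)$. Then $z\pm u\in\frac12M(w)$, so the four points $w\pm z\pm u$ lie in $D$. Expanding the definitions gives
$$f_{w+z}(u)+f_{w-z}(u)=f_w(z+u)+f_w(z-u)-2f_w(z)\leq\epsilon .$$
Hence $u\in M(w+z)$. For $z\in\frac1{16}M(w)$ we obtain $-z\in\frac14M(w+z)$, and the same argument at the point $w+z$ yields the second inclusion.

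2. With $p=Ax-v$ and $f_w(z)\leq\epsilon/2$ we get
$$(w+z)\cdot p=2w\cdot p-(w-z)\cdot p\geq2\sigma(w)-\tfrac\epsilon2-\sigma(w-z)\geq\sigma(w+z)-\epsilon.\qedhere$$
\end{proof}

The main algorithm starts at a central weight and spreads through $D$. It keeps a list of weights, called \emph{nodes}. To \emph{create a node $w$ from a linear map $T$} means the following.
\begin{itemize}
\item Multiply the simplex $\frac1mT\Delta$ by $\frac12$ until all its vertices lie in $M(w)$.
\item Apply Algorithm~\ref{alg_round} to $M(w)$ and this simplex, and store the resulting map $T_w$ and ellipsoid $E_w$. Thus $E_w\subseteq M(w)\subseteq\gamma E_w$.
\item If $\epsilon<\infty$, store a point $x^w\in\X$ with $w\cdot(Ax^w-v)\geq\sigma(w)-\epsilon/4$.
\end{itemize}
Fix a finite set $U\subseteq B^W_{1/16}$ such that every point of $B^W_{1/16}$ is within distance $1/(1024\gamma)$ of $U$. Then $\conv(2U)\supseteq B^W_{1/16}$.

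\begin{alg}\label{alg_main}
Algorithm for solving problem~\eqref{CP}.
\begin{description}
\item[Input] Problem~\eqref{CP}, the point $v$, and tolerances $\epsilon\in(0,\infty]$ and $\delta\in(0,1]$.
\item[Initialization]~
\begin{enumerate}
\item Run Algorithm~\ref{alg_basis} to obtain $w^1,\dots,w^m$.
\item Apply Algorithm~\ref{alg_round} to $D\cap B_1$ and $\conv\{0,w^1,\dots,w^m\}$. Denote the output by $w^0$, $T$ and $E$. Set $t:=\delta/5$ and
$$\Gamma_1:=(D+tw^0)\cap B_1,\qquad\Gamma_2:=(D+\tfrac t2w^0)\cap B_2 .$$
\item Create the node $w^0$ from $T$.
\end{enumerate}
\item[Iteration]~
\begin{enumerate}\setcounter{enumi}{3}
\item While there is an unprocessed node $w$, process it as follows. For each $u\in U$ set $q:=w+T_wu$. If $q\in\Gamma_2$ and $q\notin w'+\frac1{64}E_{w'}$ for all existing nodes $w'$, create the node $q$ from $T_w$.
\end{enumerate}
\item[Finalization]~
\begin{enumerate}\setcounter{enumi}{4}
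\item Set $Z:=\{w+2T_wu: w\text{ a node},\ u\in U\}$ and $S:=\cone(Z+3tw^0)$.
\end{enumerate}
\item[Output] A finite set $\cY$ generating $S^\circ$ and, if $\epsilon<\infty$, the set $\bar X$ of all stored points $x^w$.
\end{description}
\end{alg}

\begin{remark}\label{rem_cone}
Membership in $\Gamma_2$ is decided by one weighted sum. If $\epsilon=\infty$, Steps 2--5 use nothing but membership tests for $D$. They can then be run for any convex cone $D$, given unit vectors in $D$ that form a basis of its span. Lemmas~\ref{lemma_term} and~\ref{lemma_cover} remain valid in this setting, with $\sigma=0$ on $D$.
\end{remark}

The analysis involves the following quantities, which the algorithm does not need to know:
\begin{equation}\label{eq_par}
\begin{gathered}
\eta=\frac{\rho\delta}{1600a^2},\qquad\Gamma^+=\{w\in B_4^W: w+B^W_{8\eta}\subseteq D\},\\
R=\sup_{w\in\Gamma^+}\sigma(w),\qquad\ell=\log\frac{1+R/\epsilon}{\eta}.
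\end{gathered}
\end{equation}
The closure of $\Gamma^+$ is a compact subset of $\relint D$, where $\sigma$ is continuous. Hence $R<\infty$.

\begin{lemma}\label{lemma_term}
Algorithm~\ref{alg_main} has the following properties.
\begin{enumerate}
\item Every $w\in\Gamma_2$ satisfies $w+B^W_{8\eta}\subseteq\Gamma^+$ and $M(w)\supseteq B^W_{2^{-\ell}}$.
\item All nodes lie in $\Gamma_2$. If the node $w'$ is created after the node $w$, then
\begin{equation}\label{eq_sep}
w'-w\notin\tfrac1{64\gamma}M(w).
\end{equation}
\item The number $N$ of nodes is finite, and the algorithm stops after $O(\log(2/\kappa)+\log(2+R/\epsilon)+N)$ scalarizations.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Lemma~\ref{lemma_round} gives
\begin{equation}\label{eq_centre}
w^0+E\subseteq D\cap B_1\subseteq w^0+\gamma E .
\end{equation}
Therefore $E\supseteq B^W_{\rho/\gamma}$ and $w^0+B^W_{\rho/\gamma}\subseteq D$. Since $t\rho/(2\gamma)=16\eta$, every $w\in\Gamma_2$ has $w+B^W_{16\eta}\subseteq D$. This proves the first inclusion. As $\sigma\geq0$, it follows that $f_w\leq2R$ on $B^W_{8\eta}$. By convexity, $M(w)$ contains the ball in $W$ of radius $8\eta/(1+2R/\epsilon)\geq2^{-\ell}$.

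2. We have $w^0\in\Gamma_1\subseteq\Gamma_2$. The rest follows from Step 4 and $M(w)\subseteq\gamma E_w$.

3. By parts 1 and 2, the nodes lie in $B_2$ and have mutual distances of at least $2^{-\ell}/(64\gamma)$. So there are finitely many. Step 1 takes $2a$ scalarizations, and Step 2 takes $O(\log(2/\kappa))$.

Consider Step 3. If $z\in M(w^0)$, then $\frac12(w^0\pm z)\in D\cap B_1$, so~\eqref{eq_centre} yields $M(w^0)\subseteq2\gamma E$. Moreover, $w^0+\frac12E\subseteq\Gamma_2\subseteq\Gamma^+$, so $M(w^0)\supseteq E/(2+4R/\epsilon)$. Hence halving and rounding take $O(\log(2+R/\epsilon))$ tests.

If $q$ is created from $T_w$ in Step 4, then $\frac14E_w\subseteq M(q)\subseteq4\gamma E_w$ by Lemma~\ref{lemma_M}. Creating $q$ thus takes $O(1)$ tests, and processing it takes $O(1)$ tests for $\Gamma_2$.
\end{proof}

\begin{lemma}\label{lemma_cover}
When Algorithm~\ref{alg_main} stops, the following holds.
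\begin{enumerate}
\item The sets $w+\frac1{16}E_w$, where $w$ ranges over the nodes, cover $\Gamma_1$.
\item Every unit vector of $S$ lies in $\Gamma_1$. In particular, $S\subseteq D$.
\item We have $\gap(S,\cl D)\leq\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The covered part of $\Gamma_1$ contains $w^0$ and is closed in $\Gamma_1$. Since $\Gamma_1$ is convex, it suffices to show that this part is also open in $\Gamma_1$.

Let $p\in\Gamma_1\cap(w+\frac1{16}E_w)$. There is a point $q=w+T_wu$ with $u\in U$ and $q-p\in\frac1{1024\gamma}M(w)$. Lemma~\ref{lemma_M} gives $q-p\in\frac12M(p)$. Hence $|q|\leq\frac32$ and
$$q=\tfrac12p+\tfrac12\bigl(p+2(q-p)\bigr)\in D+\tfrac t2w^0 ,$$
so $q\in\Gamma_2$. By Step 4, $q\in w'+\frac1{64}E_{w'}$ for some node $w'$, possibly $w'=q$. Two more applications of Lemma~\ref{lemma_M} give
$$M(w)\subseteq4M(q)\subseteq16M(w')\subseteq16\gamma E_{w'}.$$
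Thus $p\in w'+\frac1{32}E_{w'}$, and a neighbourhood of $p$ in $W$ is covered.

2. The set $Z$ lies in $D\cap B_{17/8}$, so $\conv Z+3tw^0\subseteq B_3$. A unit vector of $S$ therefore equals $s(z+3tw^0)$ with $z\in\conv Z$ and $s\geq\frac13$. Such a vector lies in $D+tw^0$.

3. By part 1 and the choice of $U$ we have $\Gamma_1\subseteq\conv Z$. For $b\in D\cap B_1$, the point $(1-t)b+tw^0$ lies in $\Gamma_1$. Hence $(1-t)b+4tw^0\in S$, and this point is within $5t=\delta$ of $b$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm_main}
Let~\eqref{CP} satisfy Assumption~\ref{Ass}, and let $0<\epsilon<\infty$ and $0<\delta\leq1$.
\begin{enumerate}
\item Algorithm~\ref{alg_main} terminates, and $(\bar X,\cY)$ is a finite $(\epsilon,\delta)$-solution of~\eqref{CP}.
\item Let $\eta$ and $\ell$ be as in~\eqref{eq_par}, and let $\nu$ be the smallest size of a finite $(\epsilon,\eta)$-solution of~\eqref{CP}. The algorithm solves $2a$ Pascoletti--Serafini problems and
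$$O\bigl(\log(2/\kappa)+\nu^{\lfloor a/2\rfloor}\ell^{\,a}\bigr)$$
weighted sum problems.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Termination was shown in Lemma~\ref{lemma_term}. By Lemma~\ref{lemma_cover} and (F1), the cone $S^\circ$ is a $\delta$-outer approximation of $D^\circ=K$. Lemmas~\ref{lemma_cover} and~\ref{lemma_M} give
$$\sigma(w)\leq\max_{x\in\bar X}w\cdot(Ax-v)+\epsilon|w|$$
for all unit vectors $w\in S$, and hence for all $w\in S$. The support function of the closed convex set $\conv A[\bar X]+S^\circ+B_\epsilon-v$ equals the right-hand side on $S$ and is infinite elsewhere. So this set contains $\cA-v$.

2. A finite $(\epsilon,\eta)$-solution exists by part 1. Let $(X^*,\cY^*)$ be one of size $\nu$. Put $C^*=\cone\cY^*$, $S^*=(C^*)^\circ\subseteq W$ and $h(w)=\max_{x\in X^*}w\cdot(Ax-v)$. Then
\begin{equation}\label{eq_sandwich}
h(w)\leq\sigma(w)\leq h(w)+\epsilon|w|\qquad\text{for all }w\in S^*.
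\end{equation}

We claim that $\Gamma^+\subseteq S^*$. Since $L\subseteq C^*$, it is enough to test $w\in\Gamma^+$ against unit vectors $c\in C^*\cap W$. Some $r\in K$ satisfies $|c-r|\leq\eta$, and after projecting along $L$ we may assume $r\in W$. From $w+B^W_{8\eta}\subseteq D$ we get $w\cdot r\leq-8\eta|r|$. Hence $w\cdot c\leq-8\eta(1-\eta)+4\eta\leq0$, which proves the claim. In particular, all nodes lie in $S^*\cap[-2,2]^a$.

Next we split this set into pieces on which $h$ is linear. For each facet $\Phi$ of the cube, apply (F3) to the polytope
$$\{(w,s): w\in S^*\cap\Phi,\ h(w)\leq s\leq1+\max\nolimits_\Phi h\}.$$
It has dimension at most $a$ and $O(\nu)$ facets. Each of its points $(w,h(w))$ lies in a face $\{s=w\cdot(Ax-v)\}$ with $x\in X^*$. A convex combination representing this point involves only points of that face, and $a$ of them suffice by Carathéodory's theorem. We obtain $O(\nu^{\lfloor a/2\rfloor})$ tuples $g^1,\dots,g^a\in S^*\cap[-2,2]^a$ such that $h$ is linear on each $\cone\{g^1,\dots,g^a\}$ and the sets $\conv\{0,g^1,\dots,g^a\}$ cover $S^*\cap[-2,2]^a$.

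Let $\tau=2^{-\ell}$ and $\theta=1/(384\gamma a^{3/2})$. Write each node as $w=\sum_i\beta_ig^i$ for one of the tuples, with $\beta_i\geq0$ and $\sum_i\beta_i\leq1$. Label the node by this tuple and by the integers $\lfloor\log_{1+\theta}(\beta_i+\tau)\rfloor$, $i=1,\dots,a$. There are $O(\nu^{\lfloor a/2\rfloor}\ell^a)$ labels. By Lemma~\ref{lemma_term} it remains to show that no label occurs twice.

Suppose that a later node $w'=\sum_i\beta_i'g^i$ has the same label as $w$. Then $\beta_i'-\beta_i=\theta s_i(\beta_i+\tau)$ with $|s_i|\leq1$, and so
$$w'-w=\theta(z+z'),\qquad z=\sum_is_i\beta_ig^i,\qquad z'=\tau\sum_is_ig^i .$$
Both points $w\pm z$ lie in $\cone\{g^1,\dots,g^a\}$. Hence~\eqref{eq_sandwich} gives
$$f_w(z)\leq\epsilon(|w+z|+|w-z|)\leq4\sqrt a\,\epsilon .$$
As $|z|\leq2\sqrt a$, we get $z\in4\sqrt a\,M(w)$. Since $B_\tau^W\subseteq M(w)$, we also have $z'\in2a^{3/2}M(w)$. Thus $w'-w\in6a^{3/2}\theta M(w)=\frac1{64\gamma}M(w)$, contrary to~\eqref{eq_sep}.
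\end{proof}

\begin{remark}
The proof shows that $R\leq4(\epsilon+\max_{x\in X^*}|Ax-v|)$. So $\ell$ is logarithmic in $1/(\rho\delta)$ and in the ratio of the radius of the comparison solution to $\epsilon$. For $a\leq3$, the work after the start-up is therefore within a polylogarithmic factor of the number of vectors needed to write down an $(\epsilon,\eta)$-solution. Note also that no optimum has to be attained.
\end{remark}

\section{Cost of approximating the recession cone}

The size of a solution depends on the set already for balls of different radii. The recession cone, in contrast, is compared inside the unit ball, so one may hope for a bound that depends on $a$ and $\delta$ only. This section shows how far that is true. Put
$$\phi_k(\delta)=\begin{cases}\log^k(2/\delta)&\text{if }k\leq2,\\ \delta^{-(k-2)/2}&\text{if }k\geq3.\end{cases}$$

\begin{theorem}\label{thm_cone}
Let $k=\dim K-\dim L$. Algorithm~\ref{alg_main} with $\epsilon=\infty$ computes a $\delta$-outer approximation of $K$ with $O(\log(2/\kappa)+\phi_k(\delta))$ scalarizations. In the setting of Remark~\ref{rem_cone}, the same bound holds for the number of membership tests, with $K:=D^\circ$.
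\end{theorem}
\begin{proof}
By Lemmas~\ref{lemma_term} and~\ref{lemma_cover} and by (F1), we only have to show that there are $O(\phi_k(\delta))$ nodes. If $k=0$, then $D=W$ and $M(w)=B_1^W$, and the claim follows from~\eqref{eq_sep}.

Let $k\geq1$, and let $\pi$ be the orthogonal projection of $W$ onto the $k$-dimensional space $V=W\cap\spn K$. Then $\cl D=\pi^{-1}(D_0)$, where the cone $D_0=V\cap\cl D$ is closed, pointed and solid in $V$. The point $g=\pi w^0$ is interior to $D_0$. There is a linear functional $\psi$ on $V$ such that $\Lambda=D_0\cap\{\psi=1\}$ is a compact base of $D_0$ with centroid $g$. This standard fact follows by minimizing $\int_{D_0}\exp(-\psi)$ subject to $\psi(g)=1$.

For $b\in D\cap B_1$, the inclusions~\eqref{eq_centre} give $w^0-(b-w^0)/\gamma\in D$, and hence $\psi(\pi b)\leq\gamma+1$. For a node $w\in\Gamma_2$, the number $s=\psi(\pi w)$ therefore satisfies
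$$\tfrac t2\leq s\leq2(\gamma+1),\qquad\tfrac1s\pi w\in g+\bigl(1-\tfrac t{2s}\bigr)(\Lambda-g).$$
Choose an integer $i\geq0$ with $s_i\leq s\leq2s_i$, where $s_i=2^{i-1}t$. Then $2^i=O(1/\delta)$. The point $\frac1s\pi w$ lies in one of the bodies $c+H$ that (F2) provides for $\Lambda$ and $u=2^{-i-1}$. Label $w$ by $i$ and by this body. Since $\dim\Lambda=k-1$, summing over $i$ shows that there are $O(\phi_k(\delta))$ labels.

Fix a label and consider the symmetric convex body
$$Q=\{z\in B_1^W:\ \pi z\in s_i([-1,1]c+H)\}.$$
Any two nodes with this label differ by an element of $4Q$. If $w$ is such a node and $z\in\frac14Q$, then $\pi(w+z)\in\beta c+\frac54sH$ for some $\beta\geq\frac34s$. Hence $\pi(w+z)\in\beta(c+2H)\subseteq D_0$, that is, $w+z\in\cl D$. As $w\in\relint D$, it follows that $\frac18Q\subseteq M(w)$. By~\eqref{eq_sep}, the sets $w+\frac1{1024\gamma}Q$ are disjoint for the nodes with this label. They lie in one translate of $5Q$, so a comparison of volumes shows that there are $O(1)$ of them.
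\end{proof}

For lower bounds we need a model. A \emph{method} is a deterministic procedure that receives $A$, $v$ and $\delta$ and accesses $\X$ only through scalarizations $P_1$, $P_2$ and $P_3$, with parameters of its choice. It must output a $\delta$-outer approximation of $K$ for every problem and every sequence of valid answers. All other computations are free. The first lower bound shows that the exponent in Theorem~\ref{thm_cone} is optimal.

\begin{lemma}\label{lemma_lower}
Let $3\leq k\leq a$ and $\delta\leq\frac14$. Let $\X=\{(y,s)\in\R^{k-1}\times\R:|y|\leq s\}$, and let $A$ be the inclusion of $\R^k$ in $\R^a$. Every method solves $\Omega(\delta^{-(k-2)/2})$ scalarizations on this problem.
\end{lemma}
\begin{proof}
We associate with each answer at most two halfspaces of $\R^k$ that contain $\X$. The first is $\{x:\lambda\cdot Ax\leq\sup_{x'\in\X}\lambda\cdot Ax'\}$, where $\lambda$ is the weight of a bounded $P_1$, the dual solution of $P_2$, or the negative dual solution of $P_3$. The second is used when $P_2$ is bounded or infeasible. The points $x$ that would improve its value, or make it feasible, form a convex set disjoint from $\X$, and we take a halfspace whose interior misses them.

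Let $H$ be the intersection of all these halfspaces. Every answer remains valid for the convex set $\X\cup\interior H$, whose closure is $H$. The output must therefore contain $H_\infty$, and so $\gap(\X,H_\infty)\leq\delta$. A point $(y,1)$ with $|y|=1+4\delta$ has distance $2\sqrt2\,\delta$ from $\X$ and norm at most $\sqrt5$. Hence no such point lies in $H_\infty$. These points form a sphere of dimension $k-2$, and each inequality of $H_\infty$ removes from it a cap of angular radius $O(\sqrt\delta)$. Covering the sphere takes $\Omega(\delta^{-(k-2)/2})$ such caps.
\end{proof}

The start-up term $\log(2/\kappa)$ is the only part of Theorem~\ref{thm_cone} that is not bounded in terms of $a$ and $\delta$. In three dimensions it can be avoided.

\begin{theorem}\label{thm_three}
For $a=3$ there is a method that solves $O(\delta^{-1/2})$ scalarizations on every problem, with an absolute constant. This order is optimal.
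\end{theorem}
\begin{proof}
Optimality follows from Lemma~\ref{lemma_lower}. To describe the method, let $\mu=\delta/12$. We maintain a finite set $F\subseteq D$ of unit vectors, initially empty, and the cone $C=F^\circ\supseteq K$. We test whether $d\in K$ by solving $P_2(v,d)$. Whenever a test fails, we add the normalized dual solution to $F$. By Lemma~\ref{lemma_P2}, this removes $d$ from $C$.

Repeat the following round while $F=\emptyset$ or $\dist(0,\conv F)>\mu$. By John's theorem there is an ellipsoid $c+E'$, with $E'=-E'$, such that $c+E'\subseteq C\cap B_1\subseteq c+3E'$. Test the four vertices of a largest simplex in $c+\frac12E'$, and stop if all lie in $K$. A failed test cuts off a point of $c+\frac12E'$. It therefore removes a fixed fraction of the volume of $c+E'$, and hence of $C\cap B_1$. On the other hand, $C\cap B_1$ contains a ball of radius $\mu/2$ at the start of each round. For $F\neq\emptyset$ its centre is $-p/(2|p|)$, where $p$ is the point of least norm in $\conv F$. After $O(\log(1/\mu))$ rounds we are thus in one of two cases.

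\emph{Case 1: all four vertices lie in $K$.} The simplex has volume $\Omega(\mu^3)$ and lies in $B_1$. So three of its vertices, once normalized, have a determinant of absolute value $\Omega(\mu^3)$. With this basis, run Steps 2--5 of Algorithm~\ref{alg_main} with $\epsilon=\infty$ for the cone $K$ in place of $D$, and keep updating $F$. By Theorem~\ref{thm_cone}, this takes $O(\delta^{-1/2})$ tests and produces a cone $S\subseteq K$. A tested point lies in the final cone $C$ if and only if it lies in $K$. The run is therefore also a run for the cone $C$, and Lemma~\ref{lemma_cover} gives $\gap(S,C)\leq\delta$. Since $S\subseteq K\subseteq C$, we can output $C$.

\emph{Case 2: $\dist(0,\conv F)\leq\mu$.} Some convex combination of at most four elements of $F$ has norm at most $\mu$. Dividing by its largest coefficient, we find $s,s'\in D$ with $|s|=1$ and $|s+s'|\leq4\mu\leq\frac13$. Let $D'=D\cap s^\perp$. For $b\in D$, define $\tilde b\in D'$ as $b+\alpha s$ if $b\cdot s\leq0$ and as $b+\alpha s'$ otherwise, where $\alpha\geq0$ is determined by $\tilde b\cdot s=0$. Then
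\begin{equation}\label{eq_section}
\alpha\leq2|b|,\qquad|\tilde b|\leq4|b|,\qquad b+\alpha(s+s')\in\tilde b+\cone\{s,s'\}.
\end{equation}
Run Algorithm~\ref{alg_basis} and form $\tilde b$ for $b=s,w^1,\dots,w^m$. If all these vectors vanish, then $s'$ and all $w^i$ are multiples of $s$. In that case $D'=\{0\}$, and we set $S'=\{0\}$.

Otherwise we know a vector $g\neq0$ in the planar cone $D'$. For each of the two orientations, the angles in $[0,\pi)$ by which $g$ can be rotated into $D'$ form an interval containing $0$. Locate the ends of both intervals up to $\mu$ by bisection, and test whether $-g\in D'$. This takes $O(\log(1/\mu))$ weighted sums. Together with $g$, the accepted vectors generate a cone $S'\subseteq D'$ with $\gap(S',\cl D')\leq\mu$.

Put $S=S'+\cone\{s,s'\}\subseteq D$. By~\eqref{eq_section}, every $b\in D\cap B_1$ has distance at most $8\mu+4\mu=\delta$ from $S$. By (F1), we can output $S^\circ$.
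\end{proof}

Case 2 relies on the fact that membership tests can explore a planar cone from a single known ray. With one more dimension there is room to hide a part of the cone. The next theorem shows that no method overcomes this.

\begin{theorem}\label{thm_four}
Let $a\geq4$ and $\delta\leq\frac12$. For every method and every $N\geq1$ there is a polyhedron $\X\subseteq\R^a$ with $0\in\interior\X$, together with valid answers, on which the method solves more than $N$ scalarizations. Here $A$ is the identity and $v=0$.
\end{theorem}
\begin{proof}
We construct the polyhedron while answering the first $N$ queries. We maintain
$$H=\{y:\lambda\cdot y\leq b_\lambda\ \text{ for all }\lambda\in F\},$$
starting from $F=\emptyset$. Whenever a normal $\lambda$ is added to $F$, we choose $b_\lambda>0$ so large that all points returned earlier stay in $H$. An answer other than ``unbounded'' then stays valid as $H$ shrinks. Indeed, infeasibility persists, the primal solution stays feasible, and weak duality shows that the primal and dual solutions stay optimal.

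We also maintain an orthonormal coordinate system, unknown to the method. In it we write $w=(w_1,w_2,w')\in\R\times\R\times\R^{a-2}$, and we put $\hat w=w'/w_2$ if $w_2>0$. Finally, we maintain a closed arc $J$ of a unit circle around the origin in $\R^{a-2}$, initially of length $1$. This is where $a\geq4$ is used. Let
$$Q(J)=\conv\bigl(\{0\}\cup\{\hat\lambda:\lambda\in F\}\cup J\bigr),\qquad\theta=3^{-N},\qquad r_i=\tfrac14(\theta/8)^{N-i}.$$
After $i$ answers the following will hold.
\begin{enumerate}
\item[(a)] The length of $J$ is at least $3^{-i}$, and every $\lambda\in F$ satisfies $\lambda_2>0$ and $|\hat\lambda|<r_i$.
\item[(b)] Only weighted sums have been declared unbounded. Each of their weights $w$ satisfies either $w_2<0$, or $w_2>0$ and $\hat w\notin Q(J)$.
\end{enumerate}
These conditions survive every sufficiently small rotation of the coordinate system, with $J$ kept fixed as a subset of $\R^{a-2}$. They imply that no weight declared unbounded lies in $\cone F$, so those answers are valid for $H$.

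We answer query $i+1$ as follows. Problems $P_3(u)$ and $P_1(0)$ are answered for the current $H$.

For $P_2(u,d)$, rotate the coordinates slightly so that $d_1\neq0$. Add to $F$ a vector $\lambda=(\lambda_1,1,0)$ with $\lambda\cdot d>0$, and answer for the new $H$. The problem is now bounded or infeasible. Since $\hat\lambda=0$, conditions (a) and (b) persist.

For $P_1(w)$ with $w\neq0$, rotate slightly so that $w_2\neq0$. If $w_2<0$, answer ``unbounded''. If $w_2>0$, let $J^-$ and $J^+$ be the two outer thirds of $J$. If $\hat w$ lies outside $Q(J^-)$ or outside $Q(J^+)$, replace $J$ by such a third and answer ``unbounded''. Otherwise there are points $p^\pm\in\cone J^\pm$ with $|\hat w-p^\pm|<r_i$. The two sectors are separated by an angle of at least $\theta$, so $|p^+|\sin\theta\leq|p^+-p^-|<2r_i$. Hence
$$|\hat w|<r_i(1+4/\theta)\leq r_{i+1}.$$
Add $w$ to $F$ and answer for the new $H$. This does not change $Q(J)$, so (a) and (b) persist.

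Suppose that the method stops after at most $N$ answers. Choose $j\in J$ and put $\lambda^*=(0,1,j)$. Let $H'=H\cap\{y:\lambda^*\cdot y\leq b\}$, where $b>0$ is so large that $H'$ contains all returned points. By (b), no weight declared unbounded lies in $\cone(F\cup\{\lambda^*\})$. All answers are thus valid for both $H$ and $H'$, and the output must be a $\delta$-outer approximation of both recession cones.

By (a) and $r_i\leq\frac14$, the vector $d=(0,-\frac14,j)$ lies in $H_\infty$, and hence in the output. However,
$$\frac{\dist(d,H'_\infty)}{|d|}\geq\frac{\lambda^*\cdot d}{|\lambda^*|\,|d|}=\frac3{\sqrt{34}}>\frac12 .$$
This is a contradiction, so the method needs more than $N$ scalarizations for $\X=H$.
\end{proof}

\section{Example}

\begin{example}\label{ex_loop}
We give a closed convex set in $\R^3$ on which \cite[Algorithm 6.1]{KR23} does not terminate, for any $\delta\leq1$ and almost every input point $v$. That algorithm is the first step of \cite[Algorithm 6.5]{KR23}, so the latter does not terminate either.

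We recall the relevant part. The algorithm forms an outer polyhedron $\cA_0$ from the weighted sums for $\pm e^1,\dots,\pm e^a$. It lets $\cY_{out}$ be the set of non-zero vertices of the intersection of $(\cA_0)_\infty$ with the $\ell_1$ unit ball. Its Step 4 solves $P_2(v,d)$ for every $d\in\cY_{out}$ and for the $\ell_1$-normalized sum of these vectors. The dual solutions are used to cut $\cA_0$, and $\cY_{out}$ is updated. This is repeated until some $P_2(v,d)$ is unbounded or the $\ell_1$-diameter of $\cY_{out}$ is at most $\delta$.

Let $K=\cone\{r^1,r^2\}$ with $r^1=(\sqrt3,0,1)$ and $r^2=(0,\sqrt3,\sqrt2)$. This cone lies in the plane $y_1+\sqrt2y_2=\sqrt3y_3$, so it contains no rational vector other than $0$. Let $q^1,q^2,\dots$ enumerate the non-zero rational vectors of $K^\circ$. Let $A$ be the identity and
$$\X=\{y\in\R^3_+: q^i\cdot y\leq i|q^i|\ \text{ for all }i\geq1\}.$$
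This set is closed and convex, and it contains $\R^3_+\cap B_1$. Its recession cone is $K$, since the $q^i$ are dense in the solid cone $K^\circ$. Only finitely many constraint planes meet any given ball. The normal cone at a boundary point is therefore generated by the normals of the active constraints.

Choose $v\in\interior\X$ outside all sets $G+\R d$, where $d$ is rational and $G$ is the line in which two non-parallel constraint planes meet. This excludes a null set. For rational $d\neq0$, problem $P_2(v,d)$ is bounded, and the constraints active at its solution are parallel. Its dual solution is thus the rational vector $q/(q\cdot d)$, where $q$ is an active normal.

The initialization yields $\cA_0=\R^3_+$. By induction, all cuts have rational normals and all tested directions are rational. Hence no tested problem is unbounded. Moreover, $\conv\cY_{out}$ is the intersection of $(\cA_0)_\infty$ with the standard simplex. It always contains $r^1/\|r^1\|_1$ and $r^2/\|r^2\|_1$, which differ by more than $\frac12$ in each of the first two coordinates. The $\ell_1$-diameter of $\cY_{out}$ therefore stays above $1$, and Step 4 never ends.

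Algorithm~\ref{alg_main} solves this problem by Theorem~\ref{thm_main}. By Theorem~\ref{thm_cone}, it approximates $K$ with $O(\log(2/\kappa)+\log^2(2/\delta))$ scalarizations.
\end{example}

\section{Conclusions}

The termination hypothesis in the main theorem of~\cite{KR23} cannot be dropped for the algorithm given there. It becomes unnecessary once the approximation is carried out in the cone of weights with a bounded weighted sum: Algorithm~\ref{alg_main} computes a finite $(\epsilon,\delta)$-solution of every convex projection. If the recession cone has dimension $k\geq3$ modulo its lines, the algorithm approximates it at the optimal rate $\delta^{-(k-2)/2}$, after a start-up phase that is independent of the tolerances. For the recession cone, a bound that is uniform over all convex sets exists in dimension three and in no higher dimension.

Our results count scalarizations and assume that optimal values and unboundedness are reported exactly. The constants grow rapidly with $a$, and we make no claim about practical running times. We do not know whether the logarithmic factors in Theorem~\ref{thm_main} are necessary, or whether the comparison tolerance $\eta$ can be made independent of $\rho$.

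\end{document}
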